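# Linear Rate Error and Quadratic Utility Loss Under Weighted Backpressure in Static Wireless Multihop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cross-layer algorithm of Stai, Papavassiliou, and Baras, which couples a primal-dual congestion controller with a backpressure scheduler that scales each (link, destination) queue difference by a weight. Let $K$ be the utility scaling factor and $\varepsilon=1-w_{\min}/w_{\max}$ the spread of the weights. We assume a static network with finitely many schedules, deterministic injections, smooth strongly concave utilities, strictly feasible minimum rates, a step size of order $K^{-2}$, and initial queues of size $O(K)$. For arbitrary time-varying weights, we prove that the source rates at every slot $t$ are within $O(e^{-ct/K}+\varepsilon+1/K)$ of the optimum. If $\varepsilon+1/K$ is below a network-dependent threshold, the queues remain $O(K)$ and the long-run utility loss is $O(\varepsilon^2+1/K^2)$. Existing techniques give a time-averaged rate error $O(\sqrt{\varepsilon+1/K})$ and a utility loss $O(\varepsilon+1/K)$. A two-link network shows that the new long-run orders are best possible. Our constants depend on the network, and a second example shows that this is unavoidable.**

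***Index Terms*—Backpressure, congestion control, imperfect scheduling, last-iterate convergence, network utility maximization.**

## I. INTRODUCTION

Backpressure (BP) scheduling [2], together with a congestion controller at each source, approximately solves the network utility maximization (NUM) problem of a wireless multihop network [3], [4]. Its decisions depend on congestion alone. To let trust, cost, or delay influence them, Stai, Papavassiliou, and Baras [1] multiply each queue difference by a weight attached to the link and the destination. Their algorithm is called Constrained Backpressure with Queue Difference Scaling (CBP_QDS).

The weights move the source rates away from the optimum, and a designer needs to know how far. The main theorem of [1] (Theorem 2 there) bounds the long-run average deviation in terms of the size of a level set of the dual function. In the worst case, this bound has a floor that does not vanish as $K$ grows. It does not identify the order of the floor in the spread of the weights, and it does not control the rates in individual slots.

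### A. Paper Contribution and Structure

We analyze CBP_QDS without modifying it. The setting is a static network with deterministic injections and smooth strongly concave utilities, under assumptions A1–A3 below. With $\delta=\varepsilon+1/K$, we prove the following.

1) The rate error is $O(e^{-ct/K}+\delta)$ at **every slot**, for **every sequence of weights**, including weights chosen adversarially from the state. The optimal multipliers need not be unique.

2) For $\delta$ below a network-dependent threshold, the queues are $O(K)$ and the long-run utility loss is $O(\delta^2)$.

3) On a fixed two-link network with constant weights and small $\delta$, the long-run rate error is at least $c\delta$ and the utility loss is at least $c\delta^2$.

Thus a spread $\varepsilon=K^{-1/2}$ preserves the classical $O(1/K)$ utility gap of unweighted BP, whereas earlier bounds require $\varepsilon=O(1/K)$. When the optimal link prices are unique, we also show that constant weights with this spread asymptotically select, among the utility-optimal routings, those of least price-weighted cost.

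The constants may be large, so the improvement matters when the spread is small relative to the geometry of the network. We show that the square-root bound cannot be improved uniformly over networks. Random arrivals and fading are not treated.

Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithm and the benchmark obtainable by known methods. Section V contains the main theorem. Section VI studies the choice of weights and the lower bounds, and Section VII concludes.

## II. RELATED WORK

The primal-dual controller is that of Eryilmaz and Srikant [3], who analyzed it with exact BP scheduling. A weighted schedule attains at least a fraction $1-\varepsilon$ of the maximum pressure, so CBP_QDS also falls within the theory of imperfect scheduling of Lin and Shroff [5] and of Georgiadis, Neely, and Tassiulas [4]. That theory compares the outcome with the optimum over the capacity region shrunk by $1-\varepsilon$. It leads to a utility loss $O(\varepsilon+1/K)$ and a mean-square rate error of the same order. These are the best earlier guarantees known to us for arbitrary weights.

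Following another direction, Yu and Neely [6] and Wang and Shroff [7] obtain vanishing optimality gaps with finite queues. They replace the BP rule by proximal updates, and their results do not cover multiplicative priority weights.

Our proof borrows three ideas. Norms adapted to a finite family of hyperplanes come from the work of Dupuis and Ishii [8] and of Krejčí and Vladimirov [9] on the Skorokhod problem. Lemma 2 is a norm of this kind, and we claim no novelty for the device. Sharifnassab, Tsitsiklis, and Golestani [10] showed that exact Max-Weight queues track their fluid model within a constant multiple of the cumulative arrival fluctuation. Proposition 1 is in that spirit, for inexact schedules and closed-loop sources. Finally, exponential stability of primal-dual flows has been studied in [11] and, with Hoffman's error bound, in [12]. Lemma 3 proves the version needed for our nonsmooth flow.

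## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model and Assumptions

The network is a finite directed graph, possibly with parallel links, and time is slotted. Node $i$ keeps a queue $q_i^d$ for each destination $d\ne i$ whose traffic it may carry, and $q_d^d=0$. The queues form a vector $q\in\mathbb R^n_+$.

An index $l=(i,j,d)$ denotes a link $(i,j)$ that the routing constraints allow for destination $d$. Its rate is $\mu_l^{\max}>0$, and $\bar\mu=\sum_l\mu_l^{\max}$. The interference constraints define a finite set $\mathcal S$ of schedules $\mu$, with $\mu_l\in\{0,\mu_l^{\max}\}$. Setting entries of a schedule to zero gives another schedule. The incidence matrix $B$ is defined by $(B^{\top}q)_l=q_i^d-q_j^d$.

There are $F$ flows with distinct source–destination pairs. The matrix $E$ places each flow's rate in its source queue, so $E^\top E=I$. As in [1], traffic takes continuous values. If $\mu(t)$ is scheduled, the amounts actually sent satisfy $0\le\tilde\mu(t)\le\mu(t)$, and

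$$q(t+1)=q(t)+E\lambda(t)-B\tilde\mu(t). \tag{1}$$

A queue never sends more than it holds. It sends less than the offered service only if it holds less than that service. Equation (1) is the conservation law underlying the queue inequality of [1].

The capacity region $\Lambda$ consists of the $\lambda\ge0$ with $E\lambda\le B\mu$ for some $\mu\in\operatorname{conv}\mathcal S$. Decomposing $\mu$ into paths and cycles and discarding the surplus turns this inequality into an equality. Hence, with $\mathcal A=B\mathcal S$,

$$\Lambda=\{\lambda\ge0:\ E\lambda\in\operatorname{conv}\mathcal A\}.$$

The sources choose their rates in $X=[\lambda_{\min},\lambda_{\max}]^F$, where $0\le\lambda_{\min}<\lambda_{\max}$. Norms are Euclidean unless indicated. We assume throughout:

- **A1.** Each utility $U_f$ is increasing and $C^2$ on $[\lambda_{\min},\lambda_{\max}]$, with $0<m\le-U_f''\le M$.
- **A2.** $\lambda_{\rm sym}\mathbf 1\in\Lambda$ for some $\lambda_{\rm sym}>\lambda_{\min}$.
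- **A3.** $\lambda(0)\in X$ and $\|q(0)\|\le\kappa K$ for a fixed $\kappa$. Empty initial queues qualify.

### B. Problem Formulation

Let $U(\lambda)=\sum_fU_f(\lambda_f)$. The NUM problem is

$$\max\{U(\lambda):\ \lambda\in X\cap\Lambda\}.$$

By A1 and A2, it has a unique solution $\lambda^*$.

## IV. CROSS-LAYER ALGORITHM

### A. Constrained Backpressure With Queue Difference Scaling

The weights $w_l(t)\in[w_{\min},w_{\max}]$, with $w_{\min}>0$, are arbitrary. In each slot, CBP_QDS computes

$$\mu(t)\in\arg\max_{\mu\in\mathcal S}\sum_l w_l(t)\,(B^\top q(t))_l\,\mu_l, \tag{2}$$

$$\lambda(t+1)=\Pi_X\big[\lambda(t)+\alpha\big(K\nabla U(\lambda(t))-w_{\max}E^\top q(t)\big)\big]. \tag{3}$$

Ties are broken arbitrarily, $\Pi_X$ is the projection onto $X$, and $\alpha=\alpha_0/K^2$ for a fixed $\alpha_0>0$.

Replace $K$ by $K/\sqrt{\alpha_0w_{\max}}$, $U$ by $\sqrt{\alpha_0/w_{\max}}\,U$, and $w$ by $w/w_{\max}$. This changes neither the trajectory nor $\lambda^*$. We therefore take $\alpha_0=w_{\max}=1$, so that $w_l(t)\in[1-\varepsilon,1]$, and we consider $K\ge1$.

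The letters $C,c$ denote positive constants that may change between occurrences. They depend on the network, the normalized utilities, $X$, and $\kappa$, but **not on $K$, $\varepsilon$, $t$, or the weights**.

Put $h=1/K$, $x_t=\lambda(t)$, $x^*=\lambda^*$, $y_t=hq(t)$, and $a_t=B\tilde\mu(t)$. Then

$$x_{t+1}=\Pi_X[x_t+hg_t],\qquad g_t=\nabla U(x_t)-E^\top y_t,\qquad y_{t+1}=y_t+h(Ex_t-a_t). \tag{4}$$

In particular, $\|y_{t+1}-y_t\|\le Ch$. Define

$$\sigma(y)=\max_{a\in\mathcal A}\langle y,a\rangle,\qquad \mathcal A_\eta(y)=\{a\in\mathcal A:\ \langle y,a\rangle\ge\sigma(y)-\eta\}.$$

We have $\sigma\ge0$, $\partial\sigma(y)=\operatorname{conv}\mathcal A_0(y)$, and

$$\mathcal A_\eta(y)\subseteq\mathcal A_{\eta+C\|y-y'\|}(y'). \tag{5}$$

***Lemma 1:*** For all $t$, $a_t\in\operatorname{conv}\mathcal A_{\eta_t}(y_t)$, where $\eta_t=\varepsilon\sigma(y_t)+\bar\mu^2h$.

*Proof:* Let $\Delta=B^\top q(t)$, and let $\mu'$ maximize $\langle\Delta,\mu\rangle$ over $\mathcal S$. Neither $\mu(t)$ nor $\mu'$ uses an index with $\Delta_l<0$. Thus

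$$\langle\Delta,\mu(t)\rangle\ge\sum_lw_l\Delta_l\mu_l(t)\ge\sum_lw_l\Delta_l\mu_l'\ge(1-\varepsilon)\sigma(q(t)).$$

If $\tilde\mu_l(t)<\mu_l(t)$, then $\Delta_l\le q_i^d(t)\le\bar\mu$. The vector $\tilde\mu(t)$ is a convex combination of schedules obtained from $\mu(t)$ by zeroing some of these entries. Each such schedule loses at most $\bar\mu^2$ of pressure. Multiplying by $h$ gives the claim. ∎

### B. Study of the Lyapunov Drift of CBP_QDS

We first record what the standard argument of [3]–[5] gives. It serves as the benchmark for Section V.

***Theorem 1:*** Assume A1–A3 and $(1-\varepsilon)\lambda^*\in X$. With $\Gamma=\max_{x\in X}\langle\nabla U(x),x\rangle$,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\lambda(t)-\lambda^*\|^2\le\frac{\varepsilon\Gamma+C/K}{(1-\varepsilon)m}.$$

*Proof:* For $\tilde x\in X$ and $t\ge1$, the projection in (4) gives

$$\tfrac12\|x_t-\tilde x\|^2-\tfrac12\|x_{t-1}-\tilde x\|^2\le h\langle g_{t-1},x_t-\tilde x\rangle-\tfrac12\|x_t-x_{t-1}\|^2. \tag{6}$$

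This also holds for each coordinate separately. Replacing $g_{t-1}$ by $g_t$ costs at most

$$Ch(\|x_t-x_{t-1}\|+h)\le\tfrac12\|x_t-x_{t-1}\|^2+C'h^2.$$

Hence $W_t=\frac12\|x_{t-1}-\tilde x\|^2+\frac12\|y_t\|^2$ satisfies

$$W_{t+1}-W_t\le h\langle\nabla U(x_t),x_t-\tilde x\rangle-h\langle y_t,a_t-E\tilde x\rangle+Ch^2. \tag{7}$$

Take $\tilde x=(1-\varepsilon)x^*$. Lemma 1 gives $\langle y_t,a_t-E\tilde x\rangle\ge-Ch$, so $\|y_T\|=O(\sqrt T)$. By (4), every limit point $\bar x$ of the time averages of $x_t$ lies in $X\cap\Lambda$. Therefore $\langle\nabla U(x^*),\bar x-x^*\rangle\le0$. Finally,

$$\langle\nabla U(x),x-\tilde x\rangle\le\varepsilon\Gamma+(1-\varepsilon)\big[\langle\nabla U(x^*),x-x^*\rangle-m\|x-x^*\|^2\big].$$

Substituting this into (7) and averaging over $t$ completes the proof. ∎

## V. CONVERGENCE ANALYSIS OF THE CONGESTION CONTROLLER

Theorem 1 loses a square root because it charges the scheduling error against a quadratic Lyapunov function. The next theorem removes that loss and holds slot by slot. Here $Y^*$ is the set of optimal multipliers, defined in (12).

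***Theorem 2:*** Assume A1–A3, and let $\delta=\varepsilon+1/K$. There are constants $C,c,\delta_0>0$ such that the following hold for all $K\ge1$, all $\varepsilon\in[0,1)$, and all weight sequences in $[1-\varepsilon,1]$.

a) For every $t\ge0$,

$$\|\lambda(t)-\lambda^*\|\le C\big(e^{-ct/K}+\varepsilon+1/K\big). \tag{8}$$

b) If $\delta\le\delta_0$, then for every $t\ge0$,

$$\operatorname{dist}(q(t)/K,Y^*)\le C(e^{-ct/K}+\delta),\qquad\|q(t)\|\le CK. \tag{9}$$

c) If $\delta\le\delta_0$, then for every $T\ge1$,

$$\Big|\sum_{t<T}\langle\nabla U(\lambda^*),\lambda(t)-\lambda^*\rangle\Big|\le CK, \tag{10}$$

$$\Big|U(\lambda^*)-\frac1T\sum_{t<T}U(\lambda(t))\Big|\le C\Big(\varepsilon^2+\frac1{K^2}+\frac KT\Big). \tag{11}$$

By (10), the first-order utility loss is bounded in total over all time. This is why the long-run loss is quadratic. The proof uses the scheduler only through Lemma 1, so the theorem also holds for any scheduler that attains a fraction $1-\varepsilon$ of the maximum pressure in each slot.

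To prepare the proof, we describe the dual optimum. Let $N_X(x)$ be the normal cone of $X$ at $x$, and let

$$G(y)=\sigma(y)-\langle y,Ex^*\rangle.$$

The function $G$ is convex and nonnegative. The optimal multipliers are

$$Y^*=\{y\in\mathbb R^n:\ G(y)=0,\ \ \nabla U(x^*)-E^\top y\in N_X(x^*)\}. \tag{12}$$

The constraints of the NUM problem are polyhedral, so the KKT conditions hold and $Y^*$ is a nonempty polyhedron. It may be unbounded. Hoffman's bound (Appendix B) gives

$$\operatorname{dist}(y,Y^*)\le C\Big[G(y)+\operatorname{dist}\big(\nabla U(x^*)-E^\top y,\,N_X(x^*)\big)\Big]. \tag{13}$$

For $y^*\in Y^*$, test the normal cone condition at $\lambda_{\min}\mathbf 1$ and use A2:

$$\sigma(y^*)=\langle y^*,Ex^*\rangle\le\lambda_{\min}\langle y^*,E\mathbf 1\rangle+C\le\frac{\lambda_{\min}}{\lambda_{\rm sym}}\sigma(y^*)+C.$$

Thus $\sigma$ is bounded on $Y^*$. Also, $\lambda_{\rm sym}\|E^\top y\|_1\le\sigma(y)$ for $y\ge0$. Since $\sigma$ is Lipschitz,

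$$\sigma(y)+\|E^\top y\|\le C\big(1+\operatorname{dist}(y,Y^*)\big)\qquad(y\ge0). \tag{14}$$

For $z=(x,y)$, let $D(z)$ be the distance from $z$ to $\{x^*\}\times Y^*$. We compare $z_t=(x_t,y_t)$ with the *unweighted* flow $\hat z=(\hat x,\hat y)$ defined, for almost every $s\ge0$, by

$$\dot{\hat x}=\nabla U(\hat x)-E^\top\hat y-\hat\nu,\qquad\dot{\hat y}=E\hat x-\hat a,\qquad\hat\nu\in N_X(\hat x),\quad\hat a\in\partial\sigma(\hat y). \tag{15}$$

Appendix B shows that this flow is well defined. Let $n_K=\lceil K\rceil$, so that $1\le n_Kh\le2$.

***Proposition 1:*** For every $R>0$ there is $C_R$ with the following property. If $D(z_t)\le R$ and $\hat z$ solves (15) with $\hat z(0)=z_t$, then

$$\|z_{t+j}-\hat z(jh)\|\le C_R\,\delta\qquad(0\le j\le n_K).$$

The proof, in Appendix A, measures the distance between the two trajectories in the following norm. In this norm, a mismatch between their schedules cannot separate them further once they are more than $C\delta$ apart.

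***Lemma 2:*** There are a norm $V$ on $\mathbb R^n$, with $\|v\|\le V(v)\le\sqrt2\|v\|$, and a constant $\theta>0$ with the following property. Every $v\ne0$ has a subgradient $\zeta\in\partial V(v)$, with $\|\zeta\|\le\sqrt2$, such that for all $u\in\mathcal A-\mathcal A$,

$$\langle\zeta,u\rangle>0\quad\Longrightarrow\quad\langle v,u\rangle\ge\theta V(v).$$

The remaining ingredient is a contraction of the flow over one unit of time.

***Lemma 3:*** Along any solution of (15), $D(\hat z(s))$ is nonincreasing. For every $R>0$ there is $\varrho\in(0,1)$ such that $D(\hat z(0))\le R$ implies $D(\hat z(1))\le\varrho D(\hat z(0))$.

Lemma 2 is proved in Appendix A and Lemma 3 in Appendix C. Appendix D combines these results to prove Theorem 2.

## VI. WEIGHTS' ASSIGNMENT STUDY AND RESULTS

Theorem 2 favors a small spread, so it matters whether such weights still steer the traffic. Take constant weights $w_l=1-\varepsilon\omega_l$, where $\omega_l\in[0,1]$ is a cost, such as distrust.

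***Proposition 2:*** Assume A1–A3, $\varepsilon>0$, and $\delta\le\delta_0$. Suppose that the vector of link prices $\pi=(B^\top y^*)^+$ is the same for all $y^*\in Y^*$. Let $\Phi(\mu)=\sum_l\omega_l\pi_l\mu_l$. Then every $\mu^*\in\operatorname{conv}\mathcal S$ with $B\mu^*=E\lambda^*$ satisfies

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Phi(\tilde\mu(t))\le\Phi(\mu^*)+C\Big(\varepsilon+\frac1{\varepsilon K}\Big).$$

*Proof:* Let $\pi(t)=(B^\top y_t)^+$. Because $\mathcal S$ is closed under zeroing entries, (2) implies

$$\sum_l(1-\varepsilon\omega_l)\pi_l(t)(\mu_l(t)-\mu_l^*)\ge0.$$

The proof of Lemma 1 gives $\langle\pi(t),\mu(t)\rangle\le\langle y_t,a_t\rangle+Ch$. Also, $\langle\pi(t),\mu^*\rangle\ge\langle y_t,Ex^*\rangle$ and $\tilde\mu(t)\le\mu(t)$. Consequently,

$$\varepsilon\sum_l\omega_l\pi_l(t)(\tilde\mu_l(t)-\mu_l^*)\le\langle y_t,a_t-Ex^*\rangle+Ch.$$

By (7) with $\tilde x=x^*$, concavity, and (10), the upper long-run average of the right side is at most $Ch$. By (9), $\|\pi(t)-\pi\|\le C\delta$ for all large $t$. Dividing by $\varepsilon$ gives the result. ∎

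With $\varepsilon=K^{-1/2}$, the excess cost is $O(K^{-1/2})$ and the utility loss is $O(1/K)$. The cost is weighted by prices, so this statement gives no information on links whose price is zero.

### A. Example 1: Both Orders Are Attained

Two single-hop flows use two conflicting links of unit rate. Let $U_1=0.9\log$, $U_2=0.1\log$, and $X=[0.05,2]^2$. Then $\lambda^*=(0.9,0.1)$ and $Y^*=\{(1,1)\}$. Take $w_1=1-\varepsilon$ and $w_2=1$.

***Proposition 3:*** In this network, for all sufficiently small $\delta$ and every initial state satisfying A3,

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\lambda(t)-\lambda^*\|\ge c\delta,\qquad\liminf_{T\to\infty}\frac1T\sum_{t<T}\big[U(\lambda^*)-U(\lambda(t))\big]\ge c\delta^2.$$

*Proof:* By Theorem 2, $x_t=x^*+O(\delta)$ and $y_t=(1,1)+O(\delta)$ for large $t$. For small $\delta$, the projection is then inactive, and exactly one link transmits at full rate in each slot. Let $b_t=(1-\varepsilon)q_1(t)-q_2(t)$.

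- If link 1 transmits, then $b_t\ge0$ and $b_{t+1}-b_t=-0.2+O(\delta)\ge-1/4$.
- If link 2 transmits, then $b_t\le0$ and $b_{t+1}-b_t=1.8+O(\delta)\ge7/4$.

Hence eventually $b_t\ge-1/4$ in every slot, and each slot of link 2 is followed by a slot with $b\ge3/2$. Since $q_2$ is bounded, link 2 uses a fraction at least $0.1-O(\delta)\ge1/12$ of the slots in the long run. The lower long-run average of $b_t$ is therefore at least $(3/2-1/4)/12>1/10$.

Summing the rate update shows that the average of $U_f'(x_{t,f})-y_{t,f}$ tends to zero for each $f$. Moreover, $y_{t,1}-y_{t,2}=\varepsilon y_{t,1}+hb_t$. Thus

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\big[U_1'(x_{t,1})-U_2'(x_{t,2})\big]\ge\frac\varepsilon2+\frac1{10K}.$$

The summand is at most $\sqrt2M\|x_t-x^*\|$, because $U_1'(x_1^*)=U_2'(x_2^*)$. This proves the first claim. The second follows from

$$U(x^*)-U(x)\ge\langle\nabla U(x^*),x^*-x\rangle+\tfrac m2\|x-x^*\|^2,$$

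together with (10) and Jensen's inequality. ∎

### B. Example 2: The Constants Must Depend on the Network

Let $0<\varepsilon\le1/8$ and $r=\sqrt{\varepsilon(1-\varepsilon)}$. Two single-hop flows have logarithmic utilities, and $X=[1/4,2]^2$. Each flow has two parallel links, one in each of two modes. Links in different modes conflict. The first mode has rates $(1+r,1-r)$ and weight $1$. The second has rates $(1,1)$ and weight $1-\varepsilon$. The optimum is $\lambda^*=(1,1)$.

For $K\ge2$, consider the state

$$\lambda=(1+r,\,1-r),\qquad q=K\Big(\frac1{1+r},\,\frac1{1-r}\Big).$$

The first mode has weighted pressure $2K$, and the second has $2K(1-\varepsilon)/(1-r^2)<2K$. This state is therefore a fixed point of (1)–(3). Its squared rate error is $2\varepsilon(1-\varepsilon)$, and its utility loss is $-\log(1-r^2)\ge\varepsilon(1-\varepsilon)$.

The topology, the utilities, and $X$ are fixed, and all link rates are bounded. Hence no network-independent constants can make Theorem 2 true. The same fixed point persists for $X=[1-2r,1+2r]^2$, where $\Gamma=2$ and $m=(1+2r)^{-2}$. Letting $K\to\infty$ and then $\varepsilon\to0$ shows that even the leading constant of Theorem 1 is sharp over networks.

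## VII. CONCLUSION

For a fixed static network under A1–A3, the source rates of CBP_QDS approach a neighborhood of the optimum geometrically, and its radius is $O(\varepsilon+1/K)$ for arbitrary time-varying weights. For small $\varepsilon+1/K$, the long-run utility loss is $O(\varepsilon^2+1/K^2)$. Neither order can be improved in general. The constant $\theta$ constructed below can be exponentially small in the number of queues. Better constants for particular interference models remain to be found.

## APPENDIX A
## PROOFS OF LEMMA 2 AND PROPOSITION 1

*Proof of Lemma 2:* Let $\mathcal L$ consist of $\mathbb R^n$ and all intersections of hyperplanes $u^\perp$ with $0\ne u\in\mathcal A-\mathcal A$. Write $P_L$ for the orthogonal projection onto $L\in\mathcal L$. Let $\beta\in(0,1]$ be the smallest nonzero value of $\|P_Lu\|/\|u\|$. Set $s_n=0$ and $s_k=\frac12(\beta^2/5)^k$ for $0\le k<n$, and define

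$$V(v)=\max_{L\in\mathcal L}\frac{\|P_Lv\|}{\sqrt{1-s_{\dim L}}}.$$

This is a norm with the stated bounds.

By homogeneity, assume $V(v)=1$. Let $L$ attain the maximum, let $k=\dim L\ge1$, and put $p=P_Lv$. Then $\zeta=p/(\|p\|\sqrt{1-s_k})$ is a subgradient of $V$ at $v$, and $\|\zeta\|\le\sqrt2$. Since $\|p\|^2=1-s_k$ and $\|v\|\le1$, we have $\|v-p\|\le\sqrt{s_k}$.

Suppose $\langle\zeta,u\rangle>0$. Then $L'=L\cap u^\perp$ belongs to $\mathcal L$ and has dimension $k-1$, so $\|P_{L'}v\|^2\le1-s_{k-1}$. Therefore

$$\frac{\langle p,u\rangle^2}{\|P_Lu\|^2}=\|p\|^2-\|P_{L'}v\|^2\ge s_{k-1}-s_k.$$

Using $s_k\le\beta^2s_{k-1}/5$, we obtain

$$\frac{\langle v,u\rangle}{\|u\|}\ge\beta\sqrt{s_{k-1}-s_k}-\sqrt{s_k}\ge\beta\sqrt{s_{k-1}/5}\ge\frac{(\beta/\sqrt5)^n}{\sqrt2}.$$

Take $\theta$ to be the last quantity times the least nonzero value of $\|u\|$. ∎

*Proof of Proposition 1:* Constants here may depend on $R$. Relabel time so that $t=0$. By (14) and Appendix B, $\hat z$ is Lipschitz with a constant $C_0$. By (14) and $\|y_j-y_0\|\le Cjh$, we have $\sigma(y_j)\le C$, and hence $\eta_j\le C\delta$, for $j\le n_K$. Put

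$$v_j=y_j-\hat y(jh),\qquad e_j=\max\{\|x_j-\hat x(jh)\|_\infty,\ V(v_j)\}.$$

We show that, for $j<n_K$,

$$e_{j+1}\le\max\{C\delta,\ (1+Ch)e_j+Ch^2\}. \tag{16}$$

*Source rates.* Suppose $x_{j+1,f}-\hat x_f((j+1)h)>C_0h$. Then $x_{j+1,f}>\lambda_{\min}$, so $x_{j+1,f}\le x_{j,f}+hg_{j,f}$. Also, $\hat x_f<\lambda_{\max}$ throughout $[jh,(j+1)h]$, so $\hat\nu_f\le0$ there. On that interval,

$$\|g_j-\nabla U(\hat x(s))+E^\top\hat y(s)\|\le C(e_j+h).$$

Integrating (15) gives $x_{j+1,f}-\hat x_f((j+1)h)\le e_j+Ch(e_j+h)$. The opposite sign is symmetric.

*Queues.* Let $\bar x_j$ and $\bar a_j$ be the averages of $\hat x$ and $\hat a$ over $[jh,(j+1)h]$. Then

$$v_{j+1}-v_j=hE(x_j-\bar x_j)+h(\bar a_j-a_j).$$

By Lemma 1 and (5),

$$a_j\in\operatorname{conv}\mathcal A_{C\delta}(y_{j+1}),\qquad\bar a_j\in\operatorname{conv}\mathcal A_{Ch}(\hat y((j+1)h)).$$

For $a\in\mathcal A_{C\delta}(y_{j+1})$ and $a'\in\mathcal A_{Ch}(\hat y((j+1)h))$,

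$$\langle v_{j+1},a'-a\rangle=\langle y_{j+1},a'-a\rangle+\langle\hat y((j+1)h),a-a'\rangle\le C'\delta.$$

Suppose $V(v_{j+1})>C'\delta/\theta$, and take the subgradient $\zeta$ of Lemma 2 at $v_{j+1}$. Then $\langle\zeta,a'-a\rangle\le0$ for every such pair, so $\langle\zeta,\bar a_j-a_j\rangle\le0$. By convexity,

$$V(v_{j+1})-V(v_j)\le\langle\zeta,v_{j+1}-v_j\rangle\le\sqrt2\,h\|x_j-\bar x_j\|\le Ch(e_j+h).$$

This proves (16). Since $e_0=0$, induction gives $e_j\le(1+Ch)^j(C\delta+Cjh^2)$. As $jh\le2$ and $h\le\delta$, this is at most $C_R\delta$. ∎

## APPENDIX B
## TWO CLASSICAL THEOREMS

*Hoffman's bound [13].* If $Q=\{y:Hy\le b\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(y,Q)\le C\|(Hy-b)^+\|$ for all $y$.

The set $Y^*$ is described by $\langle y,a-Ex^*\rangle\le0$ for $a\in\mathcal A$, together with a sign condition or an equality on each coordinate of $\nabla U(x^*)-E^\top y$. This gives (13).

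*Monotone evolution equations [14, Theorem 3.1].* Let $\mathcal M$ be maximal monotone and $z_0\in\operatorname{dom}\mathcal M$. There is a unique Lipschitz curve $z:[0,\infty)\to\operatorname{dom}\mathcal M$ with $z(0)=z_0$ and $-\dot z\in\mathcal M(z)$ almost everywhere. Its Lipschitz constant is at most $\min\{\|v\|:v\in\mathcal M(z_0)\}$.

The operator in (15) is the subdifferential of the closed convex function $-U(x)+\sigma(y)$ restricted to $X\times\mathbb R^n$, plus the skew linear map $(x,y)\mapsto(E^\top y,-Ex)$. It is therefore maximal monotone, with domain $X\times\mathbb R^n$. The solution has speed at most $C(1+\|E^\top\hat y(0)\|)$.

## APPENDIX C
## PROOF OF LEMMA 3

*Proof:* We omit the hats, and constants may depend on $R$. Since $a-Ex^*\in\partial G(y)$,

$$\langle y-y',Ex^*-a\rangle\le G(y')-G(y)\qquad\text{for all }y'. \tag{17}$$

Let $z^*=(x^*,y^*)$ with $y^*\in Y^*$. When we differentiate $\|z-z^*\|^2$, the terms coupling $x-x^*$ and $y-y^*$ cancel. By A1, (12), and (17),

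$$\frac d{ds}\tfrac12\|z-z^*\|^2\le-\big[m\|x-x^*\|^2+\langle\nu,x-x^*\rangle+G(y)\big].$$

All three terms in the bracket are nonnegative, so $D(z(s))$ is nonincreasing. Let $J$ be the integral of the bracket over $[0,1]$. Choosing $z^*$ nearest to $z(0)$ gives

$$D(z(1))^2\le D(z(0))^2-2J,\qquad J\le R^2/2. \tag{18}$$

It suffices to prove $D(z(1))\le C\sqrt J$.

*The multipliers move little.* Let $\Omega(s)=\max_{s\le\tau\le1}\|y(\tau)-y(s)\|$. By (17) with $y'=y(s)$,

$$\frac d{d\tau}\tfrac12\|y(\tau)-y(s)\|^2\le\Omega(s)\|x(\tau)-x^*\|+G(y(s)).$$

Hence $\frac12\Omega(s)^2\le\Omega(s)\sqrt{J/m}+G(y(s))$. It follows that $\Omega(s)\le2\sqrt{J/m}+\sqrt{2G(y(s))}$, and so

$$\int_0^1\Omega(s)\,ds\le C\sqrt J. \tag{19}$$

*Their average is nearly optimal.* Let $\phi(s)=6s(1-s)$ and $\bar y=\int_0^1\phi y\,ds$. By convexity, $G(\bar y)\le\frac32J$. Integrating the first equation of (15) by parts gives

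$$\nabla U(x^*)-E^\top\bar y=\int_0^1\phi\nu\,ds+\int_0^1\phi\,[\nabla U(x^*)-\nabla U(x)]\,ds-\int_0^1\phi'\,(x-x^*)\,ds.$$

The last two integrals have norm at most $C\sqrt J$.

If $\nu_f\ne0$, then $x_f$ is an endpoint of $[\lambda_{\min},\lambda_{\max}]$. If this endpoint is $x_f^*$, then $\nu_f$ lies in the corresponding factor of $N_X(x^*)$. Otherwise $|x_f-x_f^*|\ge c$, so $|\nu_f|\le C\nu_f(x_f-x_f^*)$. Thus

$$\operatorname{dist}(\nu,N_X(x^*))\le C\langle\nu,x-x^*\rangle.$$

By convexity of the distance, $\int_0^1\phi\nu\,ds$ is within $CJ$ of $N_X(x^*)$. Now (13) and (18) yield $\operatorname{dist}(\bar y,Y^*)\le C(J+\sqrt J)\le C'\sqrt J$.

*Conclusion.* By (19), $\|y(1)-\bar y\|\le C\sqrt J$, so $\operatorname{dist}(y(1),Y^*)\le C\sqrt J$. For every $s\in[0,1]$,

$$D(z(1))\le D(z(s))\le\|x(s)-x^*\|+\Omega(s)+\operatorname{dist}(y(1),Y^*).$$

Integrating over $s$ gives $D(z(1))\le C\sqrt J$. With (18), the lemma holds for $\varrho=(1+2/C^2)^{-1/2}$. ∎

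## APPENDIX D
## PROOF OF THEOREM 2

*Proof: Distance to the optimum.* Write $D_t=D(z_t)$. By A3, $D_0\le R$ for a constant $R>0$. Whenever $D_t\le R$, Proposition 1 and Lemma 3 give

$$D_{t+j}\le D_t+C_R\delta\quad(0\le j\le n_K),\qquad D_{t+n_K}\le\varrho D_t+C_R\delta.$$

Let $\delta_1=(1-\varrho)R/C_R$. If $\delta\le\delta_1$, induction on $k$ shows that $D_{kn_K}\le R$ and $D_{kn_K}\le\varrho^kR+C_R\delta/(1-\varrho)$. Since $n_K\le2K$,

$$D_t\le C(e^{-ct/K}+\delta)\qquad(t\ge0). \tag{20}$$

If $\delta>\delta_1$, then $\|x_t-x^*\|\le\operatorname{diam}X\le C\delta$. This proves (8) in all cases, and the first part of (9).

*The first-order loss is summable.* Fix $y^\circ$ in the relative interior of $Y^*$, and let $\nu^\circ=\nabla U(x^*)-E^\top y^\circ\in N_X(x^*)$. Put

$$\ell_a(y)=\langle y,Ex^*-a\rangle,\qquad \mathcal I=\{f:\nu_f^\circ\ne0\}.$$

Each $\ell_a$, $a\in\mathcal A$, is nonnegative on $Y^*$. Each coordinate of $\nabla U(x^*)-E^\top y$ is either nonnegative throughout $Y^*$ or nonpositive throughout $Y^*$. An affine function with such a sign that vanishes at $y^\circ$ vanishes on the affine hull of $Y^*$. Hence, for $p$ in this hull,

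$$\ell_a(y^\circ)=0\ \Rightarrow\ \ell_a(p)=0,\qquad f\notin\mathcal I\ \Rightarrow\ (E^\top(p-y^\circ))_f=0. \tag{21}$$

Let $\gamma>0$ be a lower bound for the nonzero numbers among the $\ell_a(y^\circ)$, $a\in\mathcal A$, and the $|\nu_f^\circ|$. Define

$$\chi_t=\ell_{a_t}(y^\circ)-\langle\nu^\circ,x_t-x^*\rangle=\ell_{a_t}(y^\circ)+\sum_{f\in\mathcal I}|\nu_f^\circ|\,|x_{t,f}-x_f^*|\ \ge0.$$

Let $\xi\in(0,1]$ be a constant to be fixed shortly. By (20), there are $\delta_0\le\min\{\delta_1,\xi\}$ and an integer $t_0\ge1$, with $t_0\le C(\xi)K$, such that $D_t\le\xi$ whenever $\delta\le\delta_0$ and $t\ge t_0-1$.

Let $p_t$ be the projection of $y_t$ onto the affine hull of $Y^*$, so that $\|p_t-y_t\|\le D_t$. Consider

$$\Psi_t=\tfrac12\|p_t-y^\circ\|^2+\tfrac12\sum_{f\in\mathcal I}(x_{t-1,f}-x_f^*)^2.$$

The increment of the first term is at most

$$\langle p_{t+1}-y^\circ,p_{t+1}-p_t\rangle=h\langle p_{t+1}-y^\circ,Ex_t-a_t\rangle.$$

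Using (21) and the coordinatewise form of (6), we obtain

$$\frac{\Psi_{t+1}-\Psi_t}h\le\ell_{a_t}(p_{t+1})-\ell_{a_t}(y^\circ)+\sum_{f\in\mathcal I}\big(E^\top(p_{t+1}-y^\circ)+g_{t-1}\big)_f\,(x_{t,f}-x_f^*). \tag{22}$$

Let $t\ge t_0$. The following two estimates have constants independent of $\xi$.

First, the coefficient of $x_{t,f}-x_f^*$ in (22) differs from $\nu_f^\circ$ by at most

$$M\|x_{t-1}-x^*\|+\|p_{t+1}-y_{t-1}\|\le C\xi.$$

Second, every $a\in\mathcal A_{\eta_t}(y_t)$ satisfies $\ell_a(y_t)\le\sigma(y_t)-\langle y_t,a\rangle\le\eta_t$, and $\eta_t\le C\xi$ by (14). Hence $\ell_a(p_{t+1})\le C\xi$.

Fix $\xi$ so that both bounds are at most $\gamma/2$. Together with (21), the second estimate gives $\ell_a(p_{t+1})\le\frac12\ell_a(y^\circ)$ for every $a\in\mathcal A_{\eta_t}(y_t)$. By Lemma 1, the same holds for $a_t$. Thus (22) becomes

$$\Psi_{t+1}-\Psi_t\le-\tfrac h2\chi_t\qquad(t\ge t_0).$$

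For $t\le t_0$, we have $\|y_t\|\le\kappa+Cht_0\le C'$, so $\Psi_{t_0}\le C$. It follows that $\|y_t\|\le C$ for all $t$, which completes (9). Since $\chi_t\le C$ for $t<t_0$, it also follows that

$$\sum_{t\ge0}\chi_t\le CK.$$

*Utility.* By (4) and the definition of $\chi_t$,

$$\langle\nabla U(x^*),x^*-x_t\rangle=\chi_t-K\langle y^\circ,y_{t+1}-y_t\rangle.$$

Summing over $t<T$ proves (10). By A1,

$$|U(x_t)-U(x^*)-\langle\nabla U(x^*),x_t-x^*\rangle|\le\tfrac M2\|x_t-x^*\|^2.$$

By (8), $\sum_{t<T}\|x_t-x^*\|^2\le C(K+T\delta^2)$. Combining these two bounds with (10) gives (11). ∎
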